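# The Browder–Minty Theorem for Hemicontinuous Accretive Mappings Holds in Stegall's Class and Fails in General

Claude

*Autonomous unpublished manuscript*

This paper concerns accretive mappings $A:X\to X$ of a real Banach space that are only weakly continuous along segments. We prove that $I+hA$ is surjective for all $h>0$ whenever $X$ belongs to Stegall's class. This class contains all separable, reflexive, smooth, weakly compactly generated and Asplund spaces. In an arbitrary Banach space, the same conclusion holds if the accretivity inequality is satisfied by every value of the duality mapping. We do not assume that $A$ is locally bounded, and it need not be. We also construct a counterexample in a nonseparable space $C(K)$, so the theorem does not extend to all Banach spaces.

## 1 Introduction and Formulation

Let $X$ be a real Banach space with normalized duality mapping $J$, written $j$ when $X$ is smooth. A mapping $A$ from a subset of $X$ into $X$ is *accretive* if, for all $x,y$ in its domain,

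$$\langle Ax-Ay,g\rangle\ge0\quad\text{for some } g\in J(x-y).$$

It is *s-accretive* if this holds for every $g\in J(x-y)$. The two notions agree in smooth spaces. It is *$\delta$-strongly accretive* if $A-\delta I$ is accretive, and *m-accretive* if it is accretive and $I+hA$ is onto $X$ for all $h>0$. It is *hemicontinuous* if it is weakly continuous along segments, and *demicontinuous* if it is norm-to-weak continuous.

For a closed convex subset $C$ of a smooth space, Aoyama et al. [1] studied the problem of finding $x^*\in C$ such that

$$\langle Ax^*,j(x-x^*)\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Systems of such inequalities were treated by Yao et al. [22] and in the chapter [23]. Both works use the following version of Minty's lemma.

**Lemma 1.1.** [22] *If $A:C\to X$ is accretive and hemicontinuous, then $x^*\in C$ solves (1.1) if and only if $\langle Ax,j(x-x^*)\rangle\ge0$ for all $x\in C$.*

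For monotone operators, this lemma leads to the existence theorem of Browder [2] and Minty [16]. For accretive mappings that argument breaks down, because $j$ is nonlinear. In [23], the implicit iterates are obtained from the contraction principle instead, under assumptions that make all the mappings Lipschitz continuous. The difficulty is already present for $C=X$, where (1.1) reads $Ax^*=0$. It leads to the following question.

**Problem.** *Is every hemicontinuous accretive mapping $A:X\to X$ m-accretive?*

The answer is positive when $X^*$ is uniformly convex, by the work of Browder [3], Kato [12] and Fitzpatrick et al. [10]. Martin [15] proved the conclusion for norm-continuous mappings in every Banach space, and Deimling [6] obtained the corresponding invariance of domain theorem. The tangential condition of Kobayashi [13] applies to mappings that are norm-continuous along segments. Fitzgibbon [9] treated weak-to-weak continuous mappings in reflexive spaces. Continuity properties of accretive mappings in more general spaces were studied by Veselý [21]. To our knowledge, the Problem has not been settled for general separable, reflexive or smooth spaces.

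We prove the following results.

1. The answer is positive in every space of Stegall's class (Theorem 3.4).
2. In every Banach space, the answer is positive for s-accretive mappings. For a hemicontinuous accretive $A:X\to X$, s-accretivity is also necessary and sufficient for $u'=-Au$ to have a Lipschitz, weakly differentiable solution on $[0,\infty)$ from every initial point (Theorem 3.4).
3. The answer is negative in general, even for mappings with bounded range (Theorem 3.6).

The classical proof begins by showing that $A$ is locally bounded and demicontinuous, as Kato [11] did for monotone operators. Both properties can fail in $c_0$ (Example 3.7). We prove instead that $A$ is demicontinuous on each set $\{x:\|Ax\|\le N\}$. We then show, by a truncation and a Baire category argument, that this weaker property suffices for surjectivity. Section 4 gives an application to the variational inequality over a fixed point set considered in [23].

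## 2 Some Basic Results

We denote open and closed balls by $D(x,r)$ and $\bar D(x,r)$. For a convex Lipschitz function $\psi:X\to\mathbb R$, we write

$$\psi'(x;d)=\inf_{t>0}\frac{\psi(x+td)-\psi(x)}{t}=\max_{g\in\partial\psi(x)}\langle d,g\rangle .$$

This quantity is upper semicontinuous in $x$ and sublinear in $d$, and $t\mapsto\psi'(x+td;d)$ is nondecreasing.

Let $S(x)$ be the subdifferential of the norm at $x$. Thus $S(x)=J(x)/\|x\|$ for $x\ne0$, and $S(0)$ is the dual unit ball. Put

$$[x,d]_+=\max_{g\in S(x)}\langle d,g\rangle,\qquad [x,d]_-=\min_{g\in S(x)}\langle d,g\rangle=\lim_{t\downarrow0}\frac{\|x\|-\|x-td\|}{t}.$$

For $\delta\ge0$, a mapping $A$ is $\delta$-strongly accretive exactly when $[x-y,Ax-Ay]_+\ge\delta\|x-y\|$ for all $x,y$. In that case,

$$(1+\delta t)\|x-y\|\le\|x-y+t(Ax-Ay)\|,\quad\forall t\ge0.\tag{2.1}$$

We use Ekeland's principle [7] in the following form. Let $\varphi$ be a real lower semicontinuous function, bounded below on a closed set $E\subseteq X$. Given $x\in E$ and $\varepsilon>0$, there is $v\in E$ such that

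$$\varphi(v)+\varepsilon\|v-x\|\le\varphi(x),\qquad \varphi(u)\ge\varphi(v)-\varepsilon\|u-v\|,\quad\forall u\in E.\tag{2.2}$$

An *usco* is an upper semicontinuous set-valued mapping with nonempty compact values. Every usco contains a minimal one. The space $X$ belongs to *Stegall's class* if every minimal usco from a Baire space into $(X^*,w^*)$ is single-valued on a residual set. This property is unchanged by equivalent renorming. The class contains all Asplund spaces and all spaces with an equivalent smooth norm. In particular, it contains all weakly compactly generated spaces, and hence all separable and all reflexive spaces; see [8, 17].

### 2.1 Detecting weak convergence with the norm

In this subsection, $\{a_n\}_{n\ge1}$ is a sequence in $X$ with $\|a_n\|\le M$. We put $\lambda_n=4^{-n}$ and

$$q_n(w)=\frac{\|w\|-\|w-\lambda_na_n\|}{\lambda_n},\qquad \Lambda(w)=\limsup_{n\to\infty}q_n(w).$$

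Note that $|q_n|\le M$, and that $q_n(w)\le\langle a_n,g\rangle$ for every $g\in S(w)$.

The first lemma approximately reverses this inequality at a nearby point. It uses a cube measure of the kind introduced by Mankiewicz [14].

**Lemma 2.1.** *Let $w_0,e\in X$, $g_0\in S(w_0)$ and $\eta>0$. Then there is $w\in D(w_0,\eta)$ such that*

$$\Lambda(w)+[w,e]_-\ge\limsup_{n\to\infty}\langle a_n,g_0\rangle+\langle e,g_0\rangle-\eta .$$

*Proof.* Fix $\varepsilon>0$, and choose $\rho>0$ with $\rho(\|e\|+M)\le\varepsilon^2$. Let $\theta_0,\theta_1,\dots$ be independent and uniformly distributed on $[0,1]$. Set

$$Y=\rho\theta_0e+\rho\sum_{n\ge1}2^{-n}\theta_na_n,\qquad \varphi(v)=\mathbb E\|v+Y\|-\langle v,g_0\rangle .$$

Then $\|Y\|\le\varepsilon^2$, $\varphi\ge-\varepsilon^2$ and $\varphi(w_0)\le\varepsilon^2$. By (2.2), there is $v\in\bar D(w_0,2\varepsilon)$ such that $W=v+Y$ satisfies

$$\mathbb E\big(\|W+\lambda d\|-\|W\|\big)\ge\lambda\big(\langle d,g_0\rangle-\varepsilon\|d\|\big),\quad\forall d\in X,\ \lambda>0.\tag{2.3}$$

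If $f:\mathbb R\to\mathbb R$ is $L$-Lipschitz and $\Delta(s)=f(s)-f(s-\lambda)$, then

$$\int_0^\mu\big(f(s+\lambda)+f(s-\lambda)-2f(s)\big)\,ds=\int_\mu^{\mu+\lambda}\Delta-\int_0^\lambda\Delta\le2L\lambda^2 .$$

Let $(d,\mu)$ be either $(e,\rho)$ or $(a_n,\rho2^{-n})$. Integrating first over the corresponding variable $\theta_0$ or $\theta_n$, we get

$$\mathbb E\big(\|W+\lambda d\|+\|W-\lambda d\|-2\|W\|\big)\le2\|d\|\lambda^2/\mu .$$

Together with (2.3), this gives

$$\mathbb E\,\frac{\|W\|-\|W-\lambda d\|}{\lambda}\ge\langle d,g_0\rangle-\varepsilon\|d\|-\frac{2\lambda\|d\|}{\mu}.$$

For $d=e$, let $\lambda\to0$ and use dominated convergence. For $d=a_n$, take $\lambda=\lambda_n$, so that $\lambda/\mu\to0$ as $n\to\infty$, and apply the reverse Fatou lemma. Adding the two results, we obtain

$$\mathbb E\big(\Lambda(W)+[W,e]_-\big)\ge\limsup_{n\to\infty}\langle a_n,g_0\rangle+\langle e,g_0\rangle-\varepsilon(M+\|e\|).$$

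Since $\|W-w_0\|\le2\varepsilon+\varepsilon^2$, some value of $W$ has the required properties when $\varepsilon$ is small. $\square$

The next lemma is the only place where the definition of Stegall's class is used.

**Lemma 2.2.** *If $\{a_n\}$ does not converge weakly to $0$, then $\Lambda(w)>0$ for some $w\ne0$. If $X$ belongs to Stegall's class, then $w$ can be chosen so that $S(w)$ is a singleton.*

*Proof.* Choose $g_0\in S(0)$ with $\limsup\langle a_n,g_0\rangle>0$, and apply Lemma 2.1 with $w_0=e=0$. Since $\Lambda(0)\le0$, the first assertion follows.

For the second, let $\ell(w)=\inf_{\eta>0}\sup_{D(w,\eta)}\Lambda$. The function $\ell$ is bounded and upper semicontinuous, and $\ell\ge\Lambda$. Consider the nonempty set

$$\Gamma=\{(w,r)\in X\times\mathbb R:\ r=\ell(w)>0\}.$$

It is the intersection of the closed set $\{r\le\ell(w)\}$ with the open sets $\{r>0\}$ and $\{\ell(w)<r+1/k\}$, $k\ge1$. Hence it is completely metrizable. The sets

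$$O_k=\{(w,r)\in\Gamma:\ q_n(w)>r-1/k\text{ for some }n\ge k\}$$

are open in $\Gamma$. They are also dense. Indeed, given $(w,r)\in\Gamma$, choose $w_i\to w$ with $\Lambda(w_i)\to r$. Then $\ell(w_i)\to r$, and $(w_i,\ell(w_i))\in O_k$ for large $i$. Thus $Z=\bigcap_kO_k$ is dense in $\Gamma$ and completely metrizable, and $\Lambda(w)=r>0$ for every $(w,r)\in Z$.

Let $F$ be a minimal usco on $Z$ contained in the usco $(w,r)\mapsto S(w)$. By assumption, $F(z_0)=\{g\}$ at some point $z_0=(w_0,r_0)\in Z$. We claim that $S(w_0)=\{g\}$.

Otherwise, there are $g_0\in S(w_0)$, $e\in X$ and $\alpha\in\mathbb R$ with $\langle e,g\rangle<\alpha<\langle e,g_0\rangle$. We have $\limsup\langle a_n,g_0\rangle\ge\Lambda(w_0)=r_0$. For each $\kappa>0$, Lemma 2.1 applied to $\kappa e$ therefore gives $w_i\to w_0$ with

$$\liminf_{i\to\infty}\big(\Lambda(w_i)+\kappa[w_i,e]_-\big)\ge r_0+\kappa\langle e,g_0\rangle .$$

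Since $\Lambda\le\ell$ and $\limsup\ell(w_i)\le r_0$, it follows that

$$\liminf_{i\to\infty}[w_i,e]_->\alpha,\qquad r_0-2\kappa\|e\|\le\liminf_{i\to\infty}\ell(w_i)\le\limsup_{i\to\infty}\ell(w_i)\le r_0 .$$

As $\kappa$ is arbitrary, $z_0$ lies in the closure of $H=\{(w,r)\in\Gamma:[w,e]_->\alpha\}$. This set is open in $\Gamma$, so $z_0$ also lies in the closure of $H\cap Z$. At a point $z\in H\cap Z$, every $g'\in F(z)$ satisfies $\langle e,g'\rangle>\alpha$. This contradicts the upper semicontinuity of $F$ at $z_0$. $\square$

### 2.2 A criterion for the existence of a zero

The following lemma passes from one subgradient to all subgradients. The successive minimization over convex hulls in its proof is modelled on the proof of Simons' inequality [20].

**Lemma 2.3.** *Let $V\subseteq X$ be open, let $B:V\to X$ be demicontinuous with bounded range, and let $\psi:X\to\mathbb R$ be convex and Lipschitz. Suppose that $\psi'(y;By)\ge c$ for all $y\in V$.*

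(a) *We have $\langle By,g\rangle\ge c$ for all $y\in V$ and all $g\in\partial\psi(y)$.*

(b) *If $\psi\ge0$ and $\{\psi\le\psi(x_0)\}\subseteq V$ for some $x_0$, then $c\le0$.*

*Proof.* Let $N>0$ be a bound for $\|By\|$.

(a) Fix $c'<c$. Call $y\in V$ *low* if $\langle By,g\rangle<c'$ for some $g\in\partial\psi(y)$. We must show that there are no low points.

We first prove the following claim. If $y_0$ is low and $D=D(y_0,r)\subseteq V$, then there are a low point $y_1\in D$ and a vector $b\in\overline{\rm co}\,B(D)$ with $\psi'(y_1;b)<c'$.

After decreasing $r$, we find $g_0\in\partial\psi(y_0)$ and $\eta>0$ such that $\langle b,g_0\rangle\le c'-\eta$ for all $b$ in $E=\overline{\rm co}\,B(D)$. Fix $0<s<r/N$ and $0<\varepsilon<\eta/(2N)$. By (2.2), there is $b\in E$ such that

$$\psi(y_0-sb')\ge\psi(y_0-sb)-s\varepsilon\|b'-b\|,\quad\forall b'\in E.\tag{2.4}$$

The point $y_1=y_0-sb$ lies in $D$, and convexity gives

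$$\psi'(y_1;b)\le\frac{\psi(y_0)-\psi(y_1)}{s}\le\langle b,g_0\rangle\le c'-\eta .$$

Since $By_1\in E$, we may take $b'=b+t(By_1-b)$ in (2.4) and let $t\downarrow0$. This yields $\psi'(y_1;b-By_1)\ge-2N\varepsilon$. Hence some $g_1\in\partial\psi(y_1)$ satisfies

$$\langle By_1,g_1\rangle\le\langle b,g_1\rangle+2N\varepsilon<c'.$$

The claim is proved.

Suppose that a low point exists. Using the claim and the upper semicontinuity of $\psi'(\cdot\,;b)$, we construct open balls $D_k\subseteq V$ with low centres and radii tending to $0$, and vectors $b_k\in\overline{\rm co}\,B(D_k)$, such that

$$\bar D_{k+1}\subseteq D_k,\qquad \psi'(\cdot\,;b_k)<c'\ \text{ on }D_{k+1}.$$

Let $y$ be the common point of these balls. Demicontinuity gives $b_k\rightharpoonup By$. Thus $\langle By,g\rangle=\lim\langle b_k,g\rangle\le c'$ for every $g\in\partial\psi(y)$, contrary to $\psi'(y;By)\ge c$.

(b) Given $\varepsilon>0$, (2.2) provides $v\in V$ with $\psi'(v;-Bv)\ge-\varepsilon N$. By (a), $\psi'(v;-Bv)\le-c$. Hence $c\le\varepsilon N$ for every $\varepsilon>0$. $\square$

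In the next proposition, boundedness and demicontinuity are required only after a change of variable. The separation step is in the spirit of Debrunner and Flor [5].

**Proposition 2.4.** *Let $B:D(x_0,2r)\to X$ be $1$-strongly accretive, with $\|Bx_0\|<r/8$. Suppose that for each $y\in D(x_0,r)$ there are $z(y)\in X$ and $t(y)\ge0$ such that*

$$\|z(y)-x_0\|\le2\|y-x_0\|,\qquad y=z(y)+t(y)Bz(y).$$

*If $\tilde B=B\circ z$ is demicontinuous and has bounded range, then $B$ has a zero.*

*Proof.* For every convex Lipschitz function $\psi$, monotonicity of the derivative along a line gives

$$\psi'(y;\tilde By)\ge\psi'(z(y);Bz(y)).\tag{2.5}$$

Let $\mathcal T$ be the set of convex $1$-Lipschitz functions $\tau:X\to\mathbb R$ satisfying

$$\tau(x_0)\le2r,\qquad \tau(x)+\tau(y)\ge\|x-y\|,\quad\forall x,y\in X.\tag{2.6}$$

Its members are nonnegative. The set $\mathcal T$ is convex, and it is compact for pointwise convergence. For $y\in D(x_0,r/2)$, the function $H_y(\tau)=\tau'(y;By)-\tau(y)$ is affine and upper semicontinuous on $\mathcal T$.

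Fix $y_1,\dots,y_m\in D(x_0,r/2)$ and $\varepsilon>0$. Given weights $p_i\ge0$ with sum $1$, set $\psi=\sum p_i\|\cdot-y_i\|$. Since $\|x-x_0\|\le\psi(x)+\psi(x_0)$ and $\psi(x_0)<r/2$, we have $\{\psi\le\psi(x_0)\}\subseteq D(x_0,r)$. By Lemma 2.3 (b) and (2.5), there is $\xi\in D(x_0,2r)$ with $\psi'(\xi;B\xi)<\varepsilon$. Strong accretivity gives

$$\|y_i-\xi\|\le[y_i-\xi,By_i]_++[\xi-y_i,B\xi]_+ .$$

Therefore $\tau=\|\cdot-\xi\|\in\mathcal T$ satisfies

$$\sum_ip_iH_{y_i}(\tau)\ge-\psi'(\xi;B\xi)>-\varepsilon .$$

Since the weights are arbitrary, the separation theorem in $\mathbb R^m$ shows that the convex set $\{(H_{y_i}(\tau))_{i\le m}:\tau\in\mathcal T\}$ meets $(-\varepsilon,\infty)^m$. Thus the closed sets $\{H_y\ge-\varepsilon\}$ have the finite intersection property. By compactness, there is $\tau\in\mathcal T$ with

$$\tau'(y;By)\ge\tau(y),\quad\forall y\in D(x_0,r/2).\tag{2.7}$$

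In particular, $\tau(x_0)\le\|Bx_0\|<r/8$, and (2.6) gives $\{\tau\le\tau(x_0)\}\subseteq D(x_0,r/4)$. By (2.5) and (2.7),

$$\tau'(y;\tilde By)\ge\inf\tau,\quad\forall y\in D(x_0,r/4).$$

Lemma 2.3 (b) now gives $\inf\tau=0$. By (2.6), a minimizing sequence is Cauchy. Its limit $\xi$ satisfies $\tau(\xi)=0$, so $\tau=\|\cdot-\xi\|$ and $\xi\in D(x_0,r/8)$.

Finally, $\partial\tau(\xi)$ is the dual unit ball. Lemma 2.3 (a), with $c=0$, shows that $\langle\tilde B\xi,g\rangle\ge0$ whenever $\|g\|\le1$. Hence $Bz(\xi)=0$. $\square$

## 3 Existence Results and Counterexamples

Throughout this section, $U\subseteq X$ is open. We call $A:U\to X$ *boundedly demicontinuous* if

$$x_n\to x\ \text{in }U\ \text{ and }\ \sup_n\|Ax_n\|<\infty\quad\Longrightarrow\quad Ax_n\rightharpoonup Ax .$$

This property implies that $x\mapsto\|Ax\|$ is lower semicontinuous. It passes to $I+hA-f$ for all $h>0$ and $f\in X$.

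We begin with a substitute for Kato's theorem on monotone operators.

**Theorem 3.1.** *Let $A:U\to X$ be accretive and hemicontinuous. If $X$ belongs to Stegall's class, or if $A$ is s-accretive, then $A$ is boundedly demicontinuous.*

*Proof.* Suppose not. After translations and passage to a subsequence, we have $0\in U$, $A0=0$ and points $x_n$ with $\|x_n\|\le8^{-n}$, such that the sequence $a_n=Ax_n$ is bounded and not weakly null. Take $w$ from Lemma 2.2.

Fix $t>0$ with $tw\in U$, and put $d=A(tw)$. Apply (2.1) to $tw$ and $x_n$ with parameter $t\lambda_n/2$, and divide by $t$. We obtain

$$\|w\|-\frac{2\|x_n\|}{t}\le\Big\|w+\frac{\lambda_n}{2}(d-a_n)\Big\|\le\frac12\|w+\lambda_nd\|+\frac12\|w-\lambda_na_n\|.$$

Consequently,

$$q_n(w)\le\frac{\|w+\lambda_nd\|-\|w\|}{\lambda_n}+\frac{4\|x_n\|}{t\lambda_n}.$$

Letting $n\to\infty$ gives

$$0<\Lambda(w)\le[w,A(tw)]_+\quad\text{for all small }t>0.\tag{3.1}$$

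By hemicontinuity, the weak\* continuous functions $g\mapsto\langle A(tw),g\rangle$ tend pointwise to $0$ on the weak\* compact set $S(w)$ as $t\downarrow0$. If $X$ belongs to Stegall's class, then $S(w)$ is a singleton, so the convergence is uniform. If $A$ is s-accretive, these functions are nondecreasing in $t$, and the convergence is uniform by Dini's theorem. In both cases $[w,A(tw)]_+\to0$, which contradicts (3.1). $\square$

Call $x\in U$ *regular* for $A$ if, for each $f\in X$, the equation

$$u+hAu=x+hf$$

has a solution $u\in U$ for all sufficiently small $h>0$. The next lemma is a continuation argument of a familiar type; compare [18].

**Lemma 3.2.** *Let $A:U\to X$ be accretive and boundedly demicontinuous, and let $B=I+hA-f$ with $h>0$ and $f\in X$. If $\bar D(x,\rho)\subseteq U$ consists of regular points and $\|Bx\|<\rho$, then $B$ has a zero in $D(x,\rho)$.*

*Proof.* Choose $\kappa\in(0,1)$ with $\|Bx\|<\kappa\rho$. Apply (2.2) to $\|B\cdot\|$ on $\bar D(x,\rho)$ with $\varepsilon=\kappa$. The resulting point $v$ lies in $D(x,\rho)$.

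Since $v$ is regular, for small $s\in(0,1)$ there is $u$ with $u+shAu=v+s(f-v)$. Then $u-v+sh(Au-Av)=-sBv$, so $\|u-v\|\le s\|Bv\|$. In particular, $u\in D(x,\rho)$ for small $s$. Also, $Bu=(s^{-1}-1)(v-u)$. Hence

$$\|Bv\|\le\|Bu\|+\kappa\|u-v\|\le\big(1-s(1-\kappa)\big)\|Bv\|,$$

and $Bv=0$. $\square$

We now prove local solvability without assuming local boundedness.

**Theorem 3.3.** *Let $X$ be any real Banach space, and let $A:U\to X$ be accretive and boundedly demicontinuous. If $h>0$ and $\bar D(x,\rho)\subseteq U$, then*

$$D(x+hAx,\rho)\subseteq(I+hA)\big(D(x,\rho)\big).$$

*Proof.* By Lemma 3.2, it suffices to show that every point of $U$ is regular. Suppose not, and let $F$ be the closure in $U$ of the set of nonregular points.

The space $F$ is completely metrizable, and $\|A\cdot\|$ is lower semicontinuous. By Baire's theorem, $A$ is bounded on a nonempty relatively open subset of $F$. Hence there are a nonregular point $x_0$ and $r>0$ such that $\bar D(x_0,2r)\subseteq U$ and $A$ is bounded on $F\cap\bar D(x_0,2r)$.

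Take any $f\in X$ and any $h>0$ with $h\|Ax_0-f\|<r/8$, and put

$$Bu=u+hAu-x_0-hf .$$

This mapping is $1$-strongly accretive and boundedly demicontinuous, and $\|Bx_0\|<r/8$. We shall show that it has a zero, contradicting the choice of $x_0$. Fix $N>3\|Bx_0\|$ such that

$$\|Bu\|<N,\quad\forall u\in F\cap\bar D(x_0,2r).\tag{3.2}$$

*Step 1. An a priori bound.* Suppose that $z\in U$, $t\ge0$, $z+tBz=y$ and $\|Bz\|\ge N$. By (2.1),

$$\|z-x_0\|\le\|y-x_0\|+t\|Bx_0\|\le\|y-x_0\|+\tfrac13\|y-z\| .$$

The triangle inequality then gives

$$\|z-x_0\|\le2\|y-x_0\|.\tag{3.3}$$

*Step 2. Truncation at the level $N$.* Let $y\in D(x_0,r)$. If $\|By\|\le N$, put $z(y)=y$ and $t(y)=0$. If $\|By\|>N$, we claim that there are $t>0$ and $z\in U$ with

$$z+tBz=y,\qquad\|Bz\|=N.\tag{3.4}$$

Let $T$ be the set of $t\ge0$ for which $z+tBz=y$ has a solution $z_t\in U$. This solution is unique, and $z_0=y$. For $s,t\in T$, (2.1) gives

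$$(1+t)\|z_t-z_s\|\le|t-s|\,\|Bz_s\| .$$

Taking $s=0$, we get $\|Bz_t\|\le\|By\|/(1+t)$. Thus $t\mapsto z_t$ is Lipschitz on $T$. The function $t\mapsto\|Bz_t\|$ is continuous on $T$. For $t>0$ it equals $\|y-z_t\|/t$, and at $0$ we use the last bound together with lower semicontinuity.

The set $T_+=\{t\in T:\|Bz_t\|>N\}$ is bounded and contains $0$. We show that it is open in $[0,\infty)$. If $s\in T_+$, then $z_s\notin F$ by (3.2) and (3.3). Hence some ball $\bar D(z_s,\rho')\subseteq U$ consists of regular points. For $t>0$, the mapping

$$u\mapsto\frac{u+tBu-y}{1+t}$$

has the form considered in Lemma 3.2, and its norm at $z_s$ is at most $|t-s|\,\|Bz_s\|$. It therefore has a zero when $t$ is near $s$. By continuity, $t\in T_+$ for all $t\ge0$ sufficiently near $s$.

It follows that $t^*=\sup T_+$ is positive and does not belong to $T_+$. Choose $t_n\in T_+$ with $t_n\to t^*$. Then $z_{t_n}$ converges to a point $z$, which lies in $D(x_0,2r)$ by (3.3). Moreover, $Bz_{t_n}\to(y-z)/t^*$ in norm. Bounded demicontinuity gives $Bz=(y-z)/t^*$. Thus $t^*\in T$ and $\|Bz\|\ge N$. Since $t^*\notin T_+$, (3.4) holds with $t=t^*$. We put $z(y)=z$ and $t(y)=t^*$.

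*Step 3. Continuity of the change of variable.* Let $(z,t)$ and $(z',t')$ correspond to $y$ and $y'$, with $t\ge t'$, and set $\eta=\|y-y'\|$. By construction, $\|y-z\|=tN$, $\|y'-z'\|=t'N$ and $\|Bz'\|\le N$. Therefore

$$(t-t')N\le\eta+\|z-z'\|,\qquad \|z-z'\|\le\eta+2tN .$$

Using (2.1) and the first of these inequalities, we get

$$(1+t)\|z-z'\|\le\|y-y'-(t-t')Bz'\|\le2\eta+\|z-z'\| .$$

Hence $t\|z-z'\|\le2\eta$, and the second inequality gives

$$\|z-z'\|^2\le\eta\|z-z'\|+4N\eta .$$

Thus $y\mapsto z(y)$ is continuous.

The mapping $B\circ z$ is bounded by $N$. It is demicontinuous because $z$ is continuous and $B$ is boundedly demicontinuous. In view of (3.3), Proposition 2.4 applies, and $B$ has a zero. $\square$

We can now prove the main result.

**Theorem 3.4.** *Let $X$ be a real Banach space, and let $A:X\to X$ be accretive and hemicontinuous. The following are equivalent.*

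(a) *$A$ is s-accretive.*

(b) *$A$ is boundedly demicontinuous.*

(c) *$A$ is m-accretive, and $A(I+hA)^{-1}x\rightharpoonup Ax$ as $h\downarrow0$ for every $x\in X$.*

(d) *For every $x\in X$ there is a Lipschitz function $u:[0,\infty)\to X$ with $u(0)=x$ whose weak derivative exists and equals $-Au(t)$ at every $t\ge0$.*

*If $X$ belongs to Stegall's class, then all four statements hold.*

*Proof.* Theorem 3.1 gives (a) $\Rightarrow$ (b), and it gives (b) when $X$ belongs to Stegall's class.

(b) $\Rightarrow$ (c). Theorem 3.3, with $\rho$ arbitrarily large, shows that $A$ is m-accretive. Put $Q_h=(I+hA)^{-1}$. By (2.1), $Q_h$ is nonexpansive and

$$h\|AQ_hx\|=\|x-Q_hx\|\le h\|Ax\|.\tag{3.5}$$

Hence $Q_hx\to x$, and $AQ_hx\rightharpoonup Ax$ by (b).

(c) $\Rightarrow$ (a). For $g\in S(x-y)$, we have

$$h\langle AQ_hx-AQ_hy,g\rangle=\|x-y\|-\langle Q_hx-Q_hy,g\rangle\ge0 .$$

Divide by $h$ and let $h\downarrow0$.

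(b) $\Rightarrow$ (d). Since $A$ is m-accretive, the Crandall–Liggett theorem [4] shows that $u_h(t)=Q_h^{\lceil t/h\rceil}x$ converges in norm, as $h\downarrow0$, to some $u(t)$ for each $t\ge0$. By (3.5), $\|Au_h(t)\|\le\|Ax\|$. Also,

$$u_h(t)=x-\int_0^{h\lceil t/h\rceil}Au_h(s)\,ds .$$

By (b), $Au_h(s)\rightharpoonup Au(s)$, so $\|Au(s)\|\le\|Ax\|$. Dominated convergence gives

$$\langle u(t)-x,g\rangle=-\int_0^t\langle Au(s),g\rangle\,ds,\quad\forall g\in X^* .$$

Thus $u$ is Lipschitz. The integrand is then continuous by (b), and (d) follows.

(d) $\Rightarrow$ (a). We use Kato's argument [12]. Let $u,v$ be solutions starting at $x,y$, and put $w=u-v$. Suppose that $\|w\|$ is differentiable at $t>0$, and let $g\in S(w(t))$. The function $\|w\|-\langle w,g\rangle$ has a minimum at $t$, so

$$\|w\|'(t)=-\langle Au(t)-Av(t),g\rangle .$$

By accretivity, the right side is nonpositive for some such $g$. Hence the Lipschitz function $\|w\|$ is nonincreasing. For every $g\in S(x-y)$, it follows that $\langle w(t),g\rangle\le\langle w(0),g\rangle$. Differentiating at $0$ gives $\langle Ax-Ay,g\rangle\ge0$. $\square$

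For strongly accretive mappings we obtain surjectivity and invariance of domain.

**Corollary 3.5.** *Let $X$ belong to Stegall's class, and let $A:U\to X$ be hemicontinuous and $\delta$-strongly accretive with $\delta>0$. Then $A(U)$ is open. If $U=X$, then $A$ is a bijection of $X$ with a $\delta^{-1}$-Lipschitz inverse.*

*Proof.* Apply Theorems 3.1 and 3.3 to $A-\delta I$, with $h=1/\delta$, and use $\|Ax-Ay\|\ge\delta\|x-y\|$. $\square$

We next show that the Problem has a negative answer in general.

**Theorem 3.6.** *There are a compact Hausdorff space $K$ and an accretive mapping $A:C(K)\to C(K)$, weakly continuous on every finite-dimensional subspace, such that*

$$\|Ax\|\le1\quad\text{and}\quad\|x+Ax-\mathbf 1\|\ge1,\quad\forall x\in C(K).$$

*In particular, $A$ is hemicontinuous and the range of $I+A$ is not dense.*

*Proof.* Let $\mathbb T=\mathbb R\cup\{\infty\}$ be the circle, let $\mathfrak c$ be the first ordinal of cardinality continuum, and put $K=\mathbb T^{\mathfrak c}$. By the Stone–Weierstrass theorem, each element of $C(K)$ depends on countably many coordinates. Thus $C(K)$ has cardinality and algebraic dimension $\mathfrak c$.

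Fix a Hamel basis $\{e_i\}_{i<\mathfrak c}$. For each $i$, the functions $e_l$ with $l\le i$ together depend on fewer than $\mathfrak c$ coordinates. Choose a coordinate $\gamma(i)$ on which none of them depends.

Put $\phi_0=0$, and for $t\ne0$ define $\phi_t\in C(\mathbb T)$ by

$$\phi_t(s)=\frac{2ts}{t^2+s^2},\qquad\phi_t(\infty)=0 .$$

Then $|\phi_t|\le1$, and $\phi_t(\pm t)=\pm1$ for $t\neq0$. For each fixed $s\in\mathbb T$, the function $t\mapsto\phi_t(s)$ is continuous on $\mathbb R$.

Put $A0=0$. For $x=\sum_{l=1}^mt_le_{i_l}$ with $i_1<\dots<i_m$, and for $k\in K$, define $(Ax)(k)=\alpha_m$, where

$$\alpha_0=0,\qquad \beta_l=\phi_{t_l}(k_{\gamma(i_l)}),\qquad \alpha_l=\beta_l+(1-|\beta_l|)\alpha_{l-1}.$$

Inserting zero coefficients does not change the result. We have $Ax\in C(K)$ and $\|Ax\|\le1$. For fixed $k$, the value $(Ax)(k)$ is continuous in $(t_1,\dots,t_m)$. Bounded sequences in $C(K)$ that converge pointwise to an element of $C(K)$ converge weakly. Hence $A$ is weakly continuous on finite-dimensional subspaces. The construction also gives

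$$t_m\ne0,\quad \sigma=\pm1,\quad k_{\gamma(i_m)}=\sigma t_m\quad\Longrightarrow\quad(Ax)(k)=\sigma.\tag{3.6}$$

Let $x\ne y$, and let $i$ be the largest index with a nonzero coefficient in $x$ or $y$. By symmetry, assume that it occurs in $x$, with coefficient $t$. Choose $k\in K$ and $\sigma=\pm1$ with $\sigma(x-y)(k)=\|x-y\|$. Since $x-y$ does not depend on the coordinate $\gamma(i)$, we may assume that $k_{\gamma(i)}=\sigma t$. By (3.6),

$$\sigma(Ax-Ay)(k)=1-\sigma(Ay)(k)\ge0 .$$

The functional $v\mapsto\sigma v(k)$ belongs to $S(x-y)$, so $A$ is accretive.

Finally, if $x\ne0$, then (3.6) provides two points of $K$ at which $x$ has the same value while $Ax$ has the values $1$ and $-1$. Hence $\|x+Ax-\mathbf 1\|\ge1$. The same inequality holds for $x=0$. $\square$

The following example shows that Theorem 3.4 covers mappings that are neither demicontinuous nor norm-continuous along segments, even in a separable space.

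**Example 3.7.** Let $X=c_0$, with unit vectors $e_0,e_1,\dots$. Put $(Ax)_0=0$, and for $n\ge1$ put

$$p_n(x)=\sup_{m\ne n}\big|(x-2^{1-n}e_0)_m\big|,\qquad (Ax)_n=\big(1+2^n(x_n-p_n(x))\big)^+ .$$

Then $A0=0$. If $E$ is a finite-dimensional subspace, there is $n_0\ge1$ such that $|x_n|\le\|x\|/2$ for all $x\in E$ and $n\ge n_0$. For such $x$ and $n$, we have $p_n(x)\ge\|x\|-2^{1-n}$, and so

$$0\le(Ax)_n\le\big(3-2^{n-1}\|x\|\big)^+ .$$

Thus $A$ maps $c_0$ into $c_0$ and is bounded on bounded subsets of $E$. Its coordinates are continuous, so $A$ is hemicontinuous.

Each $p_n$ is $1$-Lipschitz. Hence $(x-y)_n=\pm\|x-y\|$ implies $\pm(Ax-Ay)_n\ge0$, and $A$ is accretive. However, $\|A(2^{1-n}e_0)\|\ge1$ and $\|A(e_n/n)\|\ge2^n/n-1$. So $A$ is not norm-continuous on $\mathbb Re_0$, and it is unbounded in every neighbourhood of $0$.

**Remark 3.8.** We do not claim that Stegall's class is the largest class of spaces in which the Problem has a positive answer. Nor do we treat mappings defined only on a convex set with empty interior, since the proof of Theorem 3.1 uses segments in all directions.

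## 4 An Implicit Method and Its Convergence

In [23], the solutions of the system of variational inequalities are described by the fixed point set $\Omega$ of a nonexpansive mapping $G$. One of them is selected by the problem

$$\bar x\in\Omega,\qquad\langle A\bar x,j(\bar x-z)\rangle\le0,\quad\forall z\in\Omega.\tag{4.1}$$

There, $A$ is $\delta$-strongly accretive and $\zeta$-strictly pseudo-contractive with $\delta+\zeta>1$. After composing $G$ with the sunny nonexpansive retraction onto its domain, we may assume that $G$ is defined on $X$. When $A$ is also defined on $X$, the classical regularization method can be used under the continuity hypothesis of Lemma 1.1.

**Algorithm 4.1.** Let $X$ be smooth, let $G:X\to X$ be nonexpansive, and let $A:X\to X$ be hemicontinuous and $\delta$-strongly accretive with $\delta>0$. For $\theta>0$, define $x_\theta$ by

$$x_\theta=Gx_\theta-\theta Ax_\theta .$$

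The new point in the following theorem is the existence of $x_\theta$. The convergence argument is the usual asymptotic centre method; compare [19].

**Theorem 4.2.** *Algorithm 4.1 defines a unique net $\{x_\theta\}$ in every smooth real Banach space. If, in addition, $X$ is uniformly convex with a uniformly Gâteaux differentiable norm and $\Omega={\rm Fix}(G)\ne\emptyset$, then $x_\theta$ converges in norm, as $\theta\downarrow0$, to the unique solution of (4.1).*

*Proof.* The mapping $I-G+\theta A$ is hemicontinuous and $\theta\delta$-strongly accretive. By Corollary 3.5, it has exactly one zero.

Let $z\in\Omega$. Since $I-G$ is accretive, $\langle Ax_\theta,j(x_\theta-z)\rangle\le0$. Therefore

$$\delta\|x_\theta-z\|^2\le\langle Az,j(z-x_\theta)\rangle,\tag{4.2}$$

and $\{x_\theta\}$ is bounded. By (2.1) with parameter $\theta/2$,

$$\|Gx_\theta-z\|\le\|x_\theta-z\|\le\Big\|\frac{(x_\theta-z)+(Gx_\theta-z)}2\Big\|+\frac\theta2\|Az\| .$$

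Uniform convexity gives $x_\theta-Gx_\theta\to0$.

Let $\theta_n\to0$, put $x_n=x_{\theta_n}$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. By uniform convexity, $\varphi(y)=\lim_{\mathcal U}\|y-x_n\|^2$ has a unique minimizer $\bar x$ on $X$. Since $\varphi(G\bar x)\le\varphi(\bar x)$, we have $\bar x\in\Omega$. Uniform Gâteaux differentiability allows us to differentiate under the limit, so $\lim_{\mathcal U}\langle d,j(\bar x-x_n)\rangle=0$ for every $d\in X$. Taking $d=A\bar x$, and $z=\bar x$ in (4.2), we see that a subsequence of $\{x_n\}$ converges to $\bar x$ in norm.

Since $j$ is norm-to-weak\* continuous, (4.2) gives $\langle Az,j(z-\bar x)\rangle\ge0$ for all $z\in\Omega$. The set $\Omega$ is closed and convex, so $\bar x$ solves (4.1) by Lemma 1.1. Strong accretivity shows that (4.1) has at most one solution. Hence the whole net converges to $\bar x$. $\square$
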